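# Convergence rates with exponent of order $1/d$ for a firmly nonexpansive mapping and a nonspreading mapping in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the speed of the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)STx_n$, where $S$ is nonspreading, $T$ is firmly nonexpansive, the two mappings have a common fixed point, and $\{\alpha_n\}\subset[a,b]\subset(0,1)$. We prove that in $\mathbb R^d$, $d\ge2$, the worst-case residual $\|x_n-STx_n\|$ lies, up to constant factors, between two fixed negative powers of $n^{1/d}\log n$. For large $d$ we construct a single orbit, with $S$ continuous and $T$ the projection onto a hyperplane, whose residual is at least $n^{-24/d}$ infinitely often. Thus the best exponent has order $1/d$, whereas the exponent $1/2$ holds in every dimension when $S$ is nonexpansive. We apply both bounds to equilibrium problems, the upper one for a constant resolvent parameter.

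**Keywords:** Equilibrium problem, Firmly nonexpansive mapping, Lower bound, Nonspreading mapping, Rate of asymptotic regularity.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T$. One calls $T:C\to C$ *firmly nonexpansive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2-\|(x-Tx)-(y-Ty)\|^2\quad\forall x,y\in C.$$
Following Kohsaka and Takahashi [11], a mapping $S$ is *nonspreading* if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2$$
for all $x,y$ in its domain.

Plubtieng and Chornphrom [12] combined a nonspreading mapping $S$ with a sequence $\{T_n\}$ of nonexpansive mappings. For a constant sequence $T_n=T$, their method is
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)STx_n,\quad n\ge0.\tag{1.1}$$
They obtained weak convergence when $T$ is firmly nonexpansive, $F:=F(S)\cap F(T)\ne\emptyset$ and $\{\alpha_n\}\subset[a,b]\subset(0,1)$. Their estimates show that the smallest of the first $n$ residuals $\|x_i-STx_i\|$ is $O(n^{-1/2})$. They give no rate for the residual at step $n$.

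On the other hand, if $S$ is nonexpansive, the residual at step $n$ is itself $O(n^{-1/2})$, even in normed spaces. See Baillon and Bruck [1], Cominetti, Soto and Vaisman [4], and, for later developments, [2, 5]. For the proximal point method, Gu and Yang [8] showed that the worst case already occurs in the plane. Gorbunov et al. [7] found the same order, again attained in the plane, for negatively comonotone operators. In these settings the residuals of the exact iteration decrease, which need not happen in (1.1).

In this paper, we show that for (1.1) the exponent depends on the dimension, and we find its order. Fix $\{\alpha_n\}\subset[a,b]\subset(0,1)$. Let $E(n,d)$ be the supremum of $\|x_n-STx_n\|$ over all $C\subset\mathbb R^d$, all nonspreading $S$ and firmly nonexpansive $T$ mapping $C$ into itself, and all $x_0\in C$ with $\operatorname{dist}(x_0,F)\le1$. We prove that
$$K^{-1}\big(n^{1/d}\log n\big)^{-K}\le E(n,d)\le K\big(n^{1/d}\log n\big)^{-c}\qquad(d\ge2,\ n\ge3),\tag{1.2}$$
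where $c,K>0$ depend only on $a$ and $b$. The exponent has order $1/d$ for individual orbits as well, and the estimate $O(n^{-1/2})$ already fails in $\mathbb R^{26}$. We do not determine the best constants in (1.2).

The upper bound comes from a packing argument carried out on many time scales. For the lower bound we nest rotations on tori, each of which allows a much faster one to start in new coordinates. The device of prescribing an orbit and then extending the mapping goes back at least to Genel and Lindenstrauss [6]. Curves on tori that stay away from their own past are familiar in analog coding; see Vaishampayan and Costa [13].

## 2 Preliminaries

Here we gather the inequalities and constructions needed in Section 3. We write $\lambda_n=1-\alpha_n$.

Expanding squares shows that the nonspreading inequality for a pair $x,y$ is equivalent to each of
$$\|Sx-Sy\|^2\le\|x-y\|^2+2\langle x-Sx,y-Sy\rangle,\tag{2.1}$$
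$$\|(2Sx-x)-(2Sy-y)\|^2\le\|x-y\|^2+2\|x-Sx\|^2+2\|y-Sy\|^2.\tag{2.2}$$
The form (2.1) is due to Iemoto and Takahashi [9].

Let $T$ be firmly nonexpansive. For a point $x$ put $g=x-STx$ and $p=x-Tx$, and define $\bar g,\bar p$ from a point $\bar x$ in the same way. Applying (2.1) to $Tx$ and $T\bar x$ gives
$$2\langle x-\bar x,g-\bar g\rangle\ge\|g-\bar g\|^2+\|p-\bar p\|^2-2\langle g-p,\bar g-\bar p\rangle.\tag{2.3}$$
If $T$ is a linear orthogonal projection, then (2.3) is *equivalent* to the nonspreading inequality for $Tx,T\bar x$.

**Lemma 2.1.** [10, 14] *A nonexpansive mapping from a subset of a Hilbert space into another Hilbert space has a nonexpansive extension to the whole first space.*

**Lemma 2.2.** *Let $y_i$ be distinct nonzero points of $\mathbb R^d$ with $y_i\to0$. Let $S_0:\{0,y_0,y_1,\dots\}\to\mathbb R^d$ be nonspreading with $S_00=0$. Then $S_0$ extends to a continuous nonspreading mapping of $\mathbb R^d$ into itself.*

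*Proof.* Put $\rho_i=\sqrt2\,\|y_i-S_0y_i\|$. Since $\|S_0y_i\|\le\|y_i\|$, we have $\rho_i\to0$. Let $\{u_i\}$ be the standard basis of $\ell^2$. By (2.2) and Lemma 2.1, there is a nonexpansive mapping $\Phi:\mathbb R^d\oplus\ell^2\to\mathbb R^d$ with
$$\Phi(0,0)=0,\qquad\Phi(y_i,\rho_iu_i)=2S_0y_i-y_i.$$
Choose $M_i\ge5$ so large that the closed balls $B_i$ with centre $y_i$ and radius $\rho_i/M_i$ are disjoint and miss $0$. Define
$$\Theta x=\sum_i(\rho_i-M_i\|x-y_i\|)_+\,u_i,\qquad Sx=\tfrac12\big(x+\Phi(x,\Theta x)\big).$$
The series converges uniformly, so $S$ is a continuous extension of $S_0$.

If $x\in B_i$ and $t=\|x-y_i\|$, then
$$2\|x-Sx\|\ge\sqrt2\rho_i-2t-M_it\ge\sqrt2(\rho_i-M_it)=\sqrt2\,\|\Theta x\|.$$
Hence $\|\Theta x\|^2\le2\|x-Sx\|^2$ for all $x$. Since $\langle\Theta x,\Theta y\rangle\ge0$ and $\Phi$ is nonexpansive, (2.2) follows. □

From now on, $P(\xi,y)=(0,y)$ is the projection of $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$ onto a hyperplane. All curves are continuous and piecewise $C^1$, and conditions on derivatives are imposed where the derivatives exist. For a curve $Y$, put
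$$\Delta_Y(s,t)=-2\langle Y(s)-Y(t),Y'(s)-Y'(t)\rangle.$$
At $t=\infty$, curves and their derivatives are given the value $0$.

**Lemma 2.3.** *There is an absolute constant $\varepsilon_0\in(0,1/4]$ with the following property. Let $X=(\beta,Y):[t_0,\infty)\to\mathbb R^d$ tend to $0$, with $\beta>0$ and with $Y$ injective and nowhere zero. Suppose that $\|X'\|\le\varepsilon_0\beta$ and that*
$$\Delta_Y(s,t)\ge2\big(\beta(s)-\beta(t)\big)^2-\tfrac12\big(\beta(s)^2+\beta(t)^2\big),\quad s,t\in[t_0,\infty].\tag{2.4}$$
*Let $\{\alpha_n\}\subset[0,1)$ with $\sum\lambda_n=\infty$, and put $t_{n+1}=t_n+\lambda_n$. Then $x_n=X(t_n)$ satisfies (1.1) with $T=P$ and some continuous nonspreading $S:\mathbb R^d\to\mathbb R^d$ with $S0=0$. Moreover, $\|x_n-Tx_n\|\ge2\|x_n-STx_n\|$.*

*Proof.* Put $g_i=(x_i-x_{i+1})/\lambda_i$, $p_i=x_i-Px_i$ and $b_i=\beta(t_i)=\|p_i\|$. Since $|\beta'|\le\varepsilon_0\beta$, on $[t_i,t_{i+1}]$ we have
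$$\|X'\|\le2\varepsilon_0b_i,\qquad\|X-x_i\|\le2\varepsilon_0b_i.$$
As $g_i$ is the mean of $-X'$ on this interval, $\|g_i\|\le2\varepsilon_0b_i\le b_i/2$.

Fix $i,j$ and let $B=b_i^2+b_j^2$. For $s\in[t_i,t_{i+1}]$ and $t\in[t_j,t_{j+1}]$, these bounds give
$$-2\langle x_i-x_j,X'(s)-X'(t)\rangle=\Delta_Y(s,t)+O(\varepsilon_0B),$$
with an absolute implied constant. Averaging over $s,t$ and using (2.4), we obtain
$$2\langle x_i-x_j,g_i-g_j\rangle\ge2(b_i-b_j)^2-\tfrac12B-O(\varepsilon_0B).$$
The right side of (2.3) for this pair equals
$$(b_i-b_j)^2-2b_ib_j+O(\varepsilon_0B)=2(b_i-b_j)^2-B+O(\varepsilon_0B).$$
So (2.3) holds if $\varepsilon_0$ is small enough. The same computation with $t=\infty$ covers the pair $x_i,0$.

Thus the mapping $Px_i\mapsto x_i-g_i$, $0\mapsto0$ is nonspreading. Its extension by Lemma 2.2 is the required $S$. □

The last lemma supplies the building block of our examples. Let $\chi(t)=\min\{1,(2-|t|)_+\}$.

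**Lemma 2.4.** *Let $k\ge1$ be an integer, $N\ge2$ and $\mu=c_0N^{-2/k}$, where $c_0=(28\cdot200^2)^{-1}$. There is a curve $Z:\mathbb R\to\mathbb R^{2k}$, vanishing outside $J=[-2N,2N]$, such that*

*(i) $\|Z\|\le1$ and $\|Z'\|\le1$;*

*(ii) $\|Z(0)\|-\|Z(t)\|=\mu t$ for $t\in[0,1]$;*

*(iii) $\Delta_Z(s,t)\ge2\mu^2\big(\chi(s)^2-\chi(t)^2\big)^2-\frac4N\big(\mathbf 1_J(s)+\mathbf 1_J(t)\big)$.*

*Proof.* We first find a rotation that takes a long time to return. Let $\delta=N^{-1/k}/200$, so that $\mu=\delta^2/28$. Choose $\omega_1,\dots,\omega_k$ independently and uniformly in $[1,2]$, and put
$$\Gamma_0(u)=k^{-1/2}(e^{i\omega_1u},\dots,e^{i\omega_ku})\in\mathbb C^k,\qquad\varphi(u)=\|\Gamma_0(u)-\Gamma_0(0)\|.$$
The function $\varphi$ is $2$-Lipschitz, and $\varphi(u)\ge u/2$ on $[0,1]$.

For fixed $u\ge1$, the angles $\omega_lu$, reduced to $(-\pi,\pi]$, are independent with densities at most $1$. If $\varphi(u)\le3\delta$, the vector of these angles lies in the ball of radius $\frac32\pi\delta\sqrt k$ about $0$. A ball of radius $r\sqrt k$ in $\mathbb R^k$ has volume at most $(r\sqrt{2\pi e})^k$, so this event has probability at most $(20\delta)^k\le1/(10N)$.

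We can therefore fix the $\omega_l$ so that $\varphi(1+j\delta)>3\delta$ for all integers $0\le j\le8N$. Then $\varphi\ge\delta$ on $[1,1+8N\delta]$. The curve $\Gamma(t)=\Gamma_0(2\delta t)$ satisfies $\|\Gamma\|=1$, $\|\Gamma'\|\le4\delta$ and
$$q(s-t):=\|\Gamma(s)-\Gamma(t)\|^2\ge\delta^2\min\{|s-t|,1\}^2\quad\text{for }|s-t|\le4N.\tag{2.5}$$

Now define
$$r(t)=\chi(t/N)\Big(1-\mu\int_{-\infty}^t\chi\Big),\qquad Z=r\Gamma.$$
Then $0\le r\le1$ and $|r'+\mu\chi|\le\mathbf 1_J/N$, which gives (i). Also $r'=-\mu$ on $[0,1]$, which gives (ii).

For (iii), write arguments as subscripts and let $q=q(s-t)$. Applying $-(\partial_s+\partial_t)$ to $\|Z_s-Z_t\|^2=(r_s-r_t)^2+r_sr_tq$ yields
$$\Delta_Z(s,t)=-r_s'\big[2(r_s-r_t)+r_tq\big]-r_t'\big[2(r_t-r_s)+r_sq\big].$$
Both brackets have absolute value at most $4$. It is therefore enough to show that
$$G:=2\mu(\chi_s-\chi_t)(r_s-r_t)+\mu(\chi_sr_t+\chi_tr_s)q\ \ge\ 2\mu^2(\chi_s^2-\chi_t^2)^2.$$
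We may assume $\chi_s\ge\chi_t$ and $\chi_s>0$. Then $|s|<2$ and $r_s\ge1-3\mu$.

If $r_t\le1/2$, then $\chi_t=0$ and $G\ge\mu\chi_s/2$, which suffices.

If $r_t>1/2$, then $|s-t|\le4N$. Put $u=\min\{|s-t|,1\}$. We have
$$r_t-r_s\le\mu\Big|\int_s^t\chi\Big|,\qquad(\chi_s-\chi_t)\Big|\int_s^t\chi\Big|\le3\chi_su^2.$$
For $u=1$, the second inequality follows from $\int\chi=3$. For $u<1$, it holds because $\chi$ is $1$-Lipschitz and is monotone between $s$ and $t$. By (2.5),
$$G\ge\big(\tfrac12\mu\delta^2-6\mu^2\big)\chi_su^2=8\mu^2\chi_su^2\ge2\mu^2(\chi_s^2-\chi_t^2)^2.\qquad\square$$

## 3 Convergence rate theorems

We prove the upper bound first, then the lower bound, and finally deduce (1.2).

**Theorem 3.1.** *Let $C\subset\mathbb R^d$. Let $S:C\to C$ be nonspreading, let $T:C\to C$ be firmly nonexpansive, and let $v\in F(S)\cap F(T)$. If $\{\alpha_n\}\subset[a,b]\subset(0,1)$, then the sequence (1.1) satisfies*
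$$\|x_n-STx_n\|+\|x_n-Tx_n\|\le K\big(n^{1/d}\log n\big)^{-c}\,\|x_0-v\|,\quad n\ge3,$$
*where $c>0$ depends only on $a$, and $K$ only on $a$ and $b$.*

*Proof.* Put $R=\|x_0-v\|$, $g_i=x_i-STx_i$, $p_i=x_i-Tx_i$ and $e_i=(\|g_i\|^2+\|p_i\|^2)^{1/2}$. Taking $\bar x=v$ in (2.3) gives
$$\|x_{i+1}-v\|^2\le\|x_i-v\|^2-a\lambda_ie_i^2.\tag{3.1}$$
This proves the theorem when $(1-b)n<1$, so assume $(1-b)n\ge1$ and $e_n>0$.

We run time backwards. Put $s_i=\sum_{l=i}^n\lambda_l$ and $s_{n+1}=0$. Let $X:[0,s_0]\to C$ be piecewise affine with $X(s_i)=x_i$. For $t\in(s_{i+1},s_i)$ we have $X'(t)=g_i$ and $x_i=X(t)+(s_i-t)g_i$. For such $t$ set
$$e(t)=e_i,\qquad w(t)=e_i^2-2(s_i-t)\|g_i\|^2.$$
Let $f(t)=\int_0^te^2$ and $D(s,t)=\|X(s)-X(t)\|^2$. By direct integration and (3.1),
$$|w|\le e^2,\qquad\int_0^{s_i}w\ge af(s_i),\qquad(1-b)e_n^2\le f(1),\qquad f(s_0)\le R^2/a.\tag{3.2}$$

*Step 1: two distance estimates.* For the pair $x_i,x_j$, the right side of (2.3) is at least $e_i^2+e_j^2-6e_ie_j$. Replacing $x_i,x_j$ by $X(s),X(t)$, we get
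$$(\partial_s+\partial_t)D(s,t)\ge w(s)+w(t)-10e(s)e(t).\tag{3.3}$$
Integration and the Cauchy–Schwarz inequality give
$$D(s+h,t+h)\ge D(s,t)-12f(U)\quad\text{if }h\ge0\text{ and }s+h,\,t+h\le U\le s_0.\tag{3.4}$$

Let $\kappa=a^2/1000$. Call $[L,U]\subset[1,s_0]$ *flat* if $f(U)\le(1+\kappa)f(L)$. We claim that, for a flat interval,
$$D(s,t)\ge\tfrac a2f(L)\quad\text{whenever }t\ge2L\text{ and }t+L\le s\le U.\tag{3.5}$$
Indeed, some $s_i$ lies in $[L,2L]$, so $\int_0^tw\ge(a-\kappa)f(L)$ by (3.2). Also $\int_{s-t}^se^2\le\kappa f(L)$. Integrating (3.3) from $(s-t,0)$ to $(s,t)$ gives
$$D(s,t)\ge\big(a-2\kappa-10\sqrt{2\kappa}\big)f(L)\ge\tfrac a2f(L).$$

*Step 2: the power of $n$.* Call a set $r$-separated if its mutual distances are at least $r$. By comparing volumes, such a set in $\mathbb R^d$ has at most $(3\bar r/r)^d$ points in a ball of radius $\bar r\ge r$. So, if it is finite, it has an $\bar r$-separated subset containing at least the fraction $(r/(3\bar r))^d$ of its points.

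Put
$$\vartheta=\sqrt a/24,\qquad M=\lceil4/\vartheta^2\rceil,\qquad L_j=(2M^d+1)^j,$$
and let $m$ be the largest integer with $L_m\le s_0$. For $0\le j\le m$ put $f_j=f(L_j)$ and $r_j=\frac12\sqrt{af_j}$. Let $Q_j$ be the largest size of an $r_j$-separated subset of $X([0,L_j])$, and let $V_j=r_jQ_j^{1/d}$. Then $V_0\ge r_0$. Since $X$ stays in the ball of radius $R$ about $v$ and $r_m\le R$, we also have $V_m\le3R$.

Fix $j<m$. We can choose a set $A\subset[0,L_j]$ with
$$|A|\ge Q_j(\vartheta r_j/r_{j+1})^d,\qquad D(s,t)\ge16f_{j+1}\quad\text{for distinct }s,t\in A.$$
In particular, $V_{j+1}\ge\vartheta V_j$.

Suppose that $[L_j,L_{j+1}]$ is flat, and consider the translates
$$A+2iL_j\subset[0,L_{j+1}],\qquad1\le i\le M^d.$$
Two times in the same translate satisfy $D\ge4f_{j+1}$ by (3.4). Two times in different translates satisfy $D\ge af_j/2$ by (3.5). In both cases $D\ge r_{j+1}^2$. Hence $V_{j+1}\ge M\vartheta V_j$.

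If at least $m/2$ of the intervals $[L_j,L_{j+1}]$ are flat, then
$$3R\ge V_m\ge(\sqrt M\,\vartheta)^mr_0\ge2^mr_0.$$
Otherwise $R^2/a\ge f_m\ge(1+\kappa)^{m/2}f(1)$. In either case,
$$f(1)\le\frac{36R^2}{a}(1+\kappa)^{-m/2},\qquad m\ge\frac{\log s_0}{d\log(3M)}-1.\tag{3.6}$$

*Step 3: the power of $\log n$.* No interval $[L,3L^2]\subset[1,s_0]$ with integer $L$ is flat. Otherwise (3.5) would give, for $2\le i\le L+1$,
$$\tfrac a2f(L)\le D(iL+L,iL)\le L\big(f(iL+L)-f(iL)\big),$$
and summing over $i$ would give $a/2\le\kappa$. Applying this to $L=3^{2^j-1}$, $j=0,1,\dots$, we obtain
$$f(1)\le\frac{R^2}a(1+\kappa)^{-\lfloor\log_2\log_3(3s_0)\rfloor}.\tag{3.7}$$

Finally, take the geometric mean of the bounds (3.6) and (3.7), and use $s_0\ge(1-b)n$ and $(1-b)e_n^2\le f(1)$. □

The lower bound needs less of $\{\alpha_n\}$. In particular, it covers the choice $\alpha_n=0$.

**Theorem 3.2.** *Let $\{\alpha_n\}\subset[0,1)$ with $\sum(1-\alpha_n)=\infty$, and let $T=P$. Let $m,k_1,\dots,k_m$ be positive integers with $2+2\sum k_j\le d$, let $0<\eta\le1/2$, and put*
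$$\sigma=\eta+2^{-m}+\sum_{j=1}^m\frac{2^{1-j}}{k_j}.$$
*For every $n\ge1$ there are a continuous nonspreading $S:\mathbb R^d\to\mathbb R^d$ with $S0=0$ and a point $x_0$ with $\|x_0\|\le2$ such that the sequence (1.1) satisfies*
$$\min\big\{\|x_n-STx_n\|,\ \|x_n-Tx_n\|,\ \|Tx_n-STx_n\|\big\}\ge c_1^m\,\eta\,n^{-\sigma},\tag{3.8}$$
*where $c_1>0$ is absolute. Moreover, there is a single such pair $S,x_0$ for which (3.8) holds for infinitely many $n$.*

*Proof.* Put $\varepsilon=\varepsilon_0/3$, $t_0=\varepsilon^{-2}$ and $t_{i+1}=t_i+\lambda_i$. We construct a curve to which Lemma 2.3 applies. By the last assertion of that lemma, only the first term in (3.8) has to be estimated.

*Step 1: a base curve.* For $t\ge t_0$, let
$$Y_0(t)=t^{-\eta},\qquad\beta_0(t)=\eta\,t^{-\eta-1/2}.$$
Then $|Y_0'|\le\varepsilon\beta_0$, $|\beta_0'|\le\varepsilon\beta_0$ and $|Y_0'|\,Y_0''\ge|\beta_0'|^2$. For $s<t\le\infty$, the Cauchy–Schwarz inequality gives
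$$\Delta_{Y_0}(s,t)=2\int_s^t|Y_0'|\int_s^tY_0''\ge2\big(\beta_0(s)-\beta_0(t)\big)^2.\tag{3.9}$$

*Step 2: nested rotations.* Put $\theta=t_n$, $\tau_0=\theta/2$ and $\tau_j=\sqrt{\tau_{j-1}}$. Let $\ell$ be the largest $j\le m$ with $\tau_j\ge4$. Since $t_0\ge144$, we have $\ell\ge1$. Also $\tau_\ell\le16\,\theta^{2^{-m}}$.

For $1\le j\le\ell$, take $Z_j$ and $\mu_j$ from Lemma 2.4 with $k=k_j$ and $N=\tau_j/2$. Starting from $h_0=\beta_0(2\theta)$, define
$$A_j=\varepsilon h_{j-1}\tau_j,\qquad h_j=\frac{A_j\mu_j}{\sqrt{\tau_j}},$$
$$Y_j(t)=A_jZ_j\Big(\frac{t-\theta}{\tau_j}\Big),\qquad\beta_j(t)=h_j\,\chi\Big(\frac{t-\theta}{\tau_j}\Big)^2.$$
These definitions give
$$A_1=\tfrac12\varepsilon\eta(2\theta)^{-\eta},\qquad A_{j+1}=\varepsilon\mu_jA_j,\qquad h_j\le A_j\le\varepsilon^j\theta^{-\eta}.\tag{3.10}$$

Both $Y_j$ and $\beta_j$ vanish unless $|t-\theta|\le\tau_{j-1}$, and for such $t\ge t_0$ we have $\beta_{j-1}(t)\ge h_{j-1}$. Lemma 2.4 therefore yields
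$$\|Y_j'\|\le\varepsilon\beta_{j-1},\qquad|\beta_j'|\le2\varepsilon\beta_{j-1},\tag{3.11}$$
$$\Delta_{Y_j}(s,t)\ge2\big(\beta_j(s)-\beta_j(t)\big)^2-8\varepsilon^2\big(\beta_{j-1}(s)^2+\beta_{j-1}(t)^2\big).\tag{3.12}$$

Place $Y_0,\dots,Y_\ell$ in mutually orthogonal coordinate subspaces of $\mathbb R^{d-1}$, and put
$$W=\sum_{j=1}^\ell Y_j,\qquad Y=Y_0+W,\qquad\beta=\Big(\sum_{j=0}^\ell\beta_j^2\Big)^{1/2},\qquad X=(\beta,Y).$$
Then $\|X\|\le2$ and $X(t)\to0$. The coordinate $Y_0$ makes $Y$ injective and nowhere zero. By Step 1 and (3.11),
$$\|X'\|^2\le7\varepsilon^2\beta^2\le\varepsilon_0^2\beta^2.$$
Adding (3.9) and (3.12), and using the triangle inequality for the vectors $(\beta_j)_j$, we get
$$\Delta_Y(s,t)\ge2\big(\beta(s)-\beta(t)\big)^2-\tfrac14\big(\beta(s)^2+\beta(t)^2\big).\tag{3.13}$$
So Lemma 2.3 applies.

By Lemma 2.4(ii), $\|Y_\ell\|$ decreases at the rate $A_\ell\mu_\ell/\tau_\ell$ on $[t_n,t_{n+1}]$. Since $\mu_j\ge c_0\theta^{-2^{1-j}/k_j}$, it follows from (3.10) that
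$$\|x_n-STx_n\|=\frac{\|x_n-x_{n+1}\|}{\lambda_n}\ge\frac{A_\ell\mu_\ell}{\tau_\ell}\ge\frac\eta{64}(\varepsilon c_0)^m\,\theta^{-\sigma}.\tag{3.14}$$
As $\theta\le2t_0n$ and $\sigma\le3$, this proves (3.8).

*Step 3: infinitely many $n$.* Choose $\theta_1<\theta_2<\cdots$ among the $t_n$, $n\ge1$, with
$$\theta_{i+1}>4\theta_i,\qquad16\,\theta_{i+1}^{-\eta}\le\beta_0(2\theta_i)^2.$$
Carry out Step 2 for each $\theta_i$, always in the same coordinate subspaces. This gives functions $W_i$ and $\beta_{i,j}$, $j\ge1$, supported in the disjoint intervals $I_i=[\theta_i/2,3\theta_i/2]$. By (3.10), both $\|W_i\|$ and $\|W_i'\|$ are at most $\theta_i^{-\eta}$. Put
$$Y=Y_0+\sum_iW_i,\qquad\beta=\Big(\beta_0^2+\sum_{i,j}\beta_{i,j}^2\Big)^{1/2}.$$

The verification in Step 2 is unchanged, with one exception. If $s\in I_i$ and $t\in I_l$ with $l>i$, then $\Delta_Y(s,t)$ contains the additional term
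$$2\langle W_i(s),W_l'(t)\rangle+2\langle W_i'(s),W_l(t)\rangle\ge-4\theta_l^{-\eta}\ge-\tfrac14\beta(s)^2.$$
Adding this to the bound (3.13) still gives (2.4). So Lemma 2.3 applies, and (3.14) holds whenever $t_n$ is one of the $\theta_i$. □

**Corollary 3.3.** *Let $\{\alpha_n\}\subset[a,b]\subset(0,1)$. Then (1.2) holds. Moreover, there is an absolute constant $d_0$ such that, for every $d\ge d_0$, some orbit in $\mathbb R^d$ with $T=P$, with $S$ continuous and nonspreading, and with $S0=0$ has all three residuals in (3.8) at least $n^{-24/d}$ for infinitely many $n$.*

*Proof.* For large $d$, apply Theorem 3.2 with
$$m=\lceil2\log_2d\rceil,\qquad\eta=d^{-2},\qquad k_j=\big\lceil(\sqrt2-1)\,2^{-j/2}(d/2-1-m)\big\rceil.$$
Then $2+2\sum k_j\le d$ and
$$\sigma\le\frac2{d^2}+\frac{6+4\sqrt2}{d/2-1-m}=\frac{12+8\sqrt2+o(1)}d.$$
Since $12+8\sqrt2<24$, the second assertion follows.

After rescaling, we also get $E(n,d)\ge d^{-K_1}n^{-24/d}$ for $d\ge d_0$, with $K_1$ absolute. The quantity $E(n,d)$ is nondecreasing in $d$, because both mappings can be extended by the identity on additional coordinates. Using the dimension $\min\{d,d_0+\lceil\log n\rceil\}$ gives the left side of (1.2) for $d\ge d_0$.

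For $2\le d<d_0$, apply Lemma 2.3 to the base curve $(\beta_0,Y_0)$ with $\eta=1/2$. It shows that $E(n,d)$ is at least an absolute constant times $n^{-3/2}$, which suffices. The right side of (1.2) is Theorem 3.1. □

**Remark 3.4.** The choice $m=2$, $k_1=7$, $k_2=5$ gives $\sigma=\eta+69/140$, which is less than $1/2$ for small $\eta$. Hence there is an orbit in $\mathbb R^{26}$ whose residuals are not $O(n^{-1/2})$.

**Remark 3.5.** If $T$ is merely nonexpansive, as in [12, Theorem 3.1], there is no rate even on the line. Let $\{\alpha_n\}\subset[a,b]\subset(0,1)$, $Tx=-x$ and $x_0=1$, and choose any indices $n_1<n_2<\cdots$. Put $\gamma_n=1$ at these indices and $\gamma_n=2^{-n-2}$ elsewhere. Define
$$x_{n+1}=(1-\lambda_n\gamma_n)x_n,\qquad z_n=(1-\gamma_n)x_n.$$
Then $x_n$ decreases strictly to $0$. Since $0\le z_n\le x_n$, the mapping $-x_n\mapsto z_n$, $0\mapsto0$ is nonspreading, and Lemma 2.2 extends it to a mapping $S$ for which (1.1) holds. The additional hypothesis of [12, Theorem 3.1] holds with $c_n=4x_n^2$. But the residual at $n_j$ is $x_{n_j}\ge a^{j-1}/2$, however fast $n_j$ grows.

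## 4 Applications

We now transfer the two bounds to equilibrium problems. For $\psi:C\times C\to\mathbb R$, let $EP(\psi)$ be the set of $x\in C$ with $\psi(x,y)\ge0$ for all $y\in C$. The standard assumptions are:

(A1) $\psi(x,x)=0$;

(A2) $\psi(x,y)+\psi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\psi(tz+(1-t)x,y)\le\psi(x,y)$;

(A4) each $\psi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 4.1.** [3] *Assume (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one point $T_rx\in C$ such that*
$$\psi(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0\quad\forall y\in C.$$
*The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(\psi)$.*

When its relaxed monotone term is zero, the method of [12, Theorem 4.4] reads
$$y_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sy_n.\tag{4.1}$$

**Theorem 4.2.** *Let $\{\alpha_n\}\subset[a,b]\subset(0,1)$.*

*(i) Let $C\subset\mathbb R^d$, let $\psi$ satisfy (A1)–(A4), let $S:C\to C$ be nonspreading, and let $v\in F(S)\cap EP(\psi)$. If $r_n$ is constant, then, with the constants of Theorem 3.1,*
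$$\|x_n-y_n\|+\|x_n-Sy_n\|\le K\big(n^{1/d}\log n\big)^{-c}\|x_0-v\|,\quad n\ge3.$$

*(ii) Let $d\ge d_0$, $C=\mathbb R^d$ and $\inf r_n>0$. There are a bifunction $\psi$ satisfying (A1)–(A4), a continuous nonspreading $S$ with $0\in F(S)\cap EP(\psi)$, and a starting point such that (4.1) satisfies*
$$\min\big\{\operatorname{dist}(x_n,EP(\psi)),\ \|y_n-Sy_n\|,\ \|x_n-Sy_n\|\big\}\ge n^{-24/d}$$
*for infinitely many $n$.*

*Proof.* Part (i) follows from Lemma 4.1 and Theorem 3.1.

For (ii), take $S$ and $\{x_n\}$ from the proof of Corollary 3.3, so that $\|x_n\|\le2$ for all $n$. Let $r=\inf r_n$, let $\xi(x)$ be the first coordinate of $x$, and put
$$\psi(x,y)=\tfrac2r\big(|\xi(y)|-|\xi(x)|\big).$$
Then (A1)–(A4) hold, and $EP(\psi)$ is the range of $P$. For every $y$,
$$\psi(Px_n,y)+\tfrac1{r_n}\langle y-Px_n,Px_n-x_n\rangle=\tfrac2r|\xi(y)|-\tfrac1{r_n}\xi(y)\xi(x_n)\ge0.$$
Hence $T_{r_n}x_n=Px_n$. So (4.1) generates the orbit of Corollary 3.3, and the assertion follows. □
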